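# NON-HERMITIAN MATRIX MODELS WITH POLYNOMIAL POTENTIAL:

Claude

*Autonomous unpublished manuscript*

## hermitization down to the level spacing

**Abstract.** We study complex $N\times N$ matrices with weight $e^{-N\operatorname{tr}V(\phi,\phi^\dagger)}$, where $V$ is a polynomial, assuming that $\|\phi\|$ stays bounded with probability tending to one. No convexity, weak coupling or symmetry is required. We show that, up to a vanishing error in total variation, $\phi$ is the sum of a Ginibre matrix of fixed positive variance and an independent matrix. It follows that, along any sequence of $N$ on which the hermitized problem has a limit, the hermitization method gives the true density of eigenvalues. This density lives exactly on the open set where the hermitized density at zero energy is positive. In that set, the two densities also determine the local eigenvalue statistics and the law of the eigenvalue condition numbers. We verify the norm assumption for potentials with a dominant term $(\phi^\dagger\phi)^p$, $p\ge2$.

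## 1. Introduction

Ginibre [1] was able to solve the complex Gaussian ensemble because its weight separates the eigenvalues from the other Schur variables. For a general weight

$$P(\phi)=\frac1Z\,e^{-N\operatorname{tr}V(\phi,\phi^\dagger)}\tag{1.1}$$

this separation is lost. The standard remedy goes back to Girko [2] and was developed into a general method by Feinberg and Zee [3]. One studies the hermitian matrix

$$\mathcal H_z=\begin{pmatrix}0&\phi-z\\ \phi^\dagger-\bar z&0\end{pmatrix}.\tag{1.2}$$

Two prescriptions are given in [3]. The first recovers the density of eigenvalues of $\phi$ from the spectrum of $\mathcal H_z$. The second places the boundary of the distribution where the density of $\mathcal H_z$ at zero energy stops being positive.

At finite $N$ the first prescription is an identity. In practice one takes $N\to\infty$ in the hermitian problem first, and then either prescription can fail. The nilpotent Jordan block and the cyclic shift differ in one entry and have the same hermitized limit, but their eigenvalues lie at the origin and on the unit circle respectively. For a normal matrix whose eigenvalues fill a disk uniformly, the hermitized density at zero energy vanishes for every $z$.

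The first prescription has been proved for independent entries [4], for ensembles with a Ginibre summand [5], and for bi-unitarily invariant ensembles, which include weights with $V=V(\phi^\dagger\phi)$ [6]. Recently it was proved for polynomials in independent Gaussian and Wigner matrices [7, 8]; the support of the limit is also identified in [8]. On the scale of the level spacing, Ginibre statistics are known for independent entries [9], for deformed Ginibre ensembles [10] and for normal matrix models [11]. Janik et al. [12] predicted that hermitization also measures the non-orthogonality of eigenvectors. The law of the condition numbers was found for Ginibre matrices in [13] and extended to independent entries in [14].

These results rest on independence, bi-unitary invariance or normality. A general weight (1.1) has none of these. A simple example is $V=\phi^\dagger\phi+(\phi^\dagger\phi)^2+g[\phi,\phi^\dagger]^2$ with $g>0$, which penalizes non-normality (compare [15]).

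We prove both prescriptions for every polynomial weight (1.1) that keeps $\|\phi\|$ bounded, along any sequence of $N$ on which the hermitian problem converges. We also prove that, in the bulk, the hermitian problem determines the local statistics and the condition numbers. To our knowledge none of this was known for general $V$. We do not solve the hermitian problem itself, and we make no claim about edge statistics or isolated outliers.

The main new fact is that every such ensemble contains a Ginibre summand whose variance does not depend on $N$. The idea of producing a Gaussian summand by reversing the heat flow is due to Erdős, Péché, Ramírez, Schlein and Yau [16], who applied it to independent entries for a time tending to zero. To reach a fixed time we use the tree expansion of Brydges and Kennedy [17]. We combine it with Rivasseau's observation [18] that a tree of matrix traces is again a single trace.

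Section 2 fixes notation and states the two theorems. The Gaussian summand is constructed in Section 3. Section 4 treats the density and its boundary, Section 5 the local statistics, and Section 6 the condition numbers. The Appendix checks the norm assumption for a class that includes the example above.

## 2. Basic Formalism and Results

Throughout, $V$ is a linear combination of words of length at most $d$. The letters are $\phi$, $\phi^\dagger$ and any deterministic matrices of norm at most one. The absolute values of the coefficients add up to at most $M$, and $d,M$ do not depend on $N$. We assume that $\operatorname{tr}V$ is real and that $Z<\infty$, the reference measure being Lebesgue measure on all complex matrices. The ensemble is *confined* if, for some $R$,

$$\mathbb P(\|\phi\|>R)\to0\qquad(N\to\infty).\tag{2.1}$$

We write $G$ for a Ginibre matrix, whose entries are independent centered complex Gaussians of variance $1/N$.

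The spectrum of $\mathcal H_z$ is encoded in

$$F_N(\eta;z)=\frac1N\operatorname{tr}\log\big[(\phi-z)^\dagger(\phi-z)+\eta^2\big],\qquad\eta>0.\tag{2.2}$$

By (2.1) these random functions are tight for locally uniform convergence, so they always have limits in law along subsequences. We allow a limit $F$ to be random, since a non-convex model may have several phases. Given $F$, put

$$\rho=\frac1\pi\,\partial_z\partial_{\bar z}F(0+;z),\qquad \omega(z)=\lim_{\eta\downarrow0}\frac1{2\pi}\,\partial_\eta F(\eta;z),\qquad\Omega=\{z:\omega(z)>0\}.\tag{2.3}$$

Here $\rho$, a priori only a distribution, is the density predicted by hermitization. The function $\omega$ is the hermitized density at zero energy, written $\omega(0;z,z^*)$ in [3].

The *Ginibre process of density* $\rho_0$ is the point process with correlation functions

$$\rho_0^k\;e^{-\pi\rho_0\sum_j|\zeta_j|^2}\det\big[e^{\pi\rho_0\zeta_i\bar\zeta_j}\big]_{i,j\le k}.\tag{2.4}$$

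For a simple eigenvalue with unit right and left eigenvectors $r$ and $l$, the squared condition number is $O=|l^\dagger r|^{-2}$.

**Theorem 1.** *Given $d,M,R$, there are $t>0$ and $C<\infty$ with the following property. For every $N$ and every ensemble as above, there is a random matrix $h$, independent of $G$, with $\|h\|\le R+1$ and*

$$d_{\rm TV}\big(\phi,\;h+\sqrt t\,G\big)\le\mathbb P(\|\phi\|>R)+CN^22^{-N}.\tag{2.5}$$

**Theorem 2.** *Let the ensemble be confined, and let $F_N\to F$ in law along some sequence of $N$. The limits below are in law along that sequence, jointly with $F_N\to F$.*

*(a) Almost surely, $\omega(z)$ exists for every $z$, the set $\Omega$ is bounded and open, and $\rho$ is a probability density bounded by $1/(\pi t)$. It is real analytic and strictly positive on $\Omega$, and zero almost everywhere outside $\Omega$.*

*(b) The empirical distribution of the eigenvalues $\lambda_1,\dots,\lambda_N$ of $\phi$ converges to $\rho(z)\,d^2z$.*

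*(c) If $z_0\in\Omega$ almost surely, the point process $\{\sqrt N(\lambda_i-z_0)\}$ converges. Given $F$, its limit is the Ginibre process of density $\rho(z_0)$.*

*(d) Let $\lambda$ be an eigenvalue chosen uniformly at random, and $O$ its squared condition number. Then*

$$\Big(\lambda,\;\frac ON\Big)\longrightarrow\Big(z,\;\frac{\pi\,\omega(z)^2}{\rho(z)\,\Gamma}\Big).\tag{2.6}$$

*Given $F$, the point $z$ has density $\rho$, and $\Gamma$ is independent of it with density $xe^{-x}$ on $(0,\infty)$.*

When $F$ is deterministic, (b) is convergence in probability and (c) holds at every point of $\Omega$.

## 3. The Backward Heat Flow: Reduction to a Gaussian Ensemble

Let $B_s$ be matrix Brownian motion, with $B_s$ distributed as $\sqrt s\,G$. Its generator and the associated bilinear form are

$$\mathcal L=\frac1N\sum_{ij}\partial_{ij}\bar\partial_{ij},\qquad\Lambda(f,g)=\frac1N\sum_{ij}\partial_{ij}f\;\bar\partial_{ij}g,$$

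where $\partial_{ij}=\partial/\partial\phi_{ij}$. Put $S=N\operatorname{tr}V$. A weight $e^{-S_s}$ solves the backward heat equation starting from $e^{-S}$ when

$$\partial_sS_s+\mathcal LS_s=\Lambda(S_s,S_s),\qquad S_0=S.\tag{3.1}$$

This problem is ill posed. We only need to solve it on a ball in operator norm, and only up to an exponentially small error.

### 3.1 An approximate solution

On polynomials, $e^{s\mathcal L}$ is a polynomial in $s$. Treating $\phi$ and $\phi^\dagger$ as independent variables and continuing to negative times gives

$$(e^{-s\mathcal L}f)(\phi,\phi^\dagger)=\mathbb E\,f\big(\phi+i\sqrt s\,G,\;\phi^\dagger+i\sqrt s\,G^\dagger\big).\tag{3.2}$$

Define polynomials recursively by

$$S^{(1)}_s=e^{-s\mathcal L}S,\qquad S^{(n)}_s=\int_0^s e^{-(s-u)\mathcal L}\sum_{j=1}^{n-1}\Lambda\big(S^{(j)}_u,S^{(n-j)}_u\big)\,du.\tag{3.3}$$

They are real, because $\overline{\Lambda(f,g)}=\Lambda(g,f)$ for real $f,g$.

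To bound them, consider the functions $N\,\mathbb E\operatorname{tr}(x_1\cdots x_p)$ with $0\le p\le\ell$. Each factor $x_q$ is a deterministic matrix of norm at most one, or $\phi+G_q$, or $\phi^\dagger+G_q$. Each $G_q$ is distributed as $\sqrt{s_q}\,G$ for some $s_q\le s$, and the joint law of the $G_q$ is arbitrary. Let $\mathcal K(\ell,s)$ be the closed absolutely convex hull of these functions among polynomials of degree at most $\ell$. Then

$$e^{-u\mathcal L}\,\mathcal K(\ell,s)\subset\mathcal K(\ell,s+u),\qquad\Lambda\big(\mathcal K(\ell,s),\mathcal K(\ell',s)\big)\subset\ell\ell'\,\mathcal K(\ell+\ell',s).\tag{3.4}$$

The first inclusion follows from (3.2), since $iG$ and $iG^\dagger$ both have the law of $G$. For the second, take the Gaussian families of the two words to be independent. There are at most $\ell\ell'$ choices of the differentiated factors, and each contributes a term

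$$\frac1N\sum_{ij}(NA_{ji})(NA'_{ij})=N\operatorname{tr}(AA'),$$

where $A,A'$ are the cyclic products of the remaining factors. This is again a single trace with prefactor $N$.

We claim that

$$S^{(n)}_s\in m_n(s)\,\mathcal K(dn,s),\qquad m_n(s)=\frac{M(\kappa s)^{n-1}}{n^3},\qquad\kappa=28d^2M.\tag{3.5}$$

This holds for $n=1$. For $n\ge2$ we have $\sum_{j=1}^{n-1}j^{-2}(n-j)^{-2}\le14/n^2$, and hence

$$\int_0^s\sum_{j=1}^{n-1}d^2j(n-j)\,m_j(u)\,m_{n-j}(u)\,du\le\frac{14d^2M^2\kappa^{n-2}s^{n-1}}{(n-1)n^2}\le m_n(s).$$

So (3.5) follows by induction from (3.3) and (3.4).

The standard bound $\mathbb P(\|G\|>C_0+u)\le e^{-Nu^2}$ shows that

$$L=\sup_N\Big[\mathbb E\,(R+3+\|G\|)^{2dN}\Big]^{1/(2dN)}<\infty.$$

Let $f\in\mathcal K(\ell,1)$ with $\ell\le2dN$, and let $\|\phi\|\le R+3$. Write $\bar\partial f$ for the matrix $(\bar\partial_{ij}f)$. Hölder's inequality gives

$$|f(\phi)|\le N^2L^\ell,\qquad\|N^{-1}\bar\partial f(\phi)\|\le\ell L^\ell.\tag{3.6}$$

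Now fix $t>0$ so small that

$$\kappa tL^d\le\tfrac12,\qquad4L\sqrt t\le1,\tag{3.7}$$

and put $\hat S_s=\sum_{n\le N}S^{(n)}_s$. Then $\hat S_0=S$, and the error in (3.1) is

$$\mathcal E_s:=\partial_s\hat S_s+\mathcal L\hat S_s-\Lambda(\hat S_s,\hat S_s)=-\sum_{\substack{j,k\le N\\ j+k>N}}\Lambda\big(S^{(j)}_s,S^{(k)}_s\big).$$

For $s\le t$ and $\|\phi\|\le R+3$, the bounds (3.4)–(3.7) give

$$|\mathcal E_s|\le d^2M^2L^{2d}N^2\sum_{j+k>N}\frac{2^{2-j-k}}{j^2k^2}\le CN^22^{-N},\qquad\|N^{-1}\bar\partial\hat S_s\|\le2dML^d\le\frac1{2t}.\tag{3.8}$$

### 3.2 Proof of Theorem 1

Let $Y_s=Y_0+B_s$, where $Y_0$ has the law (1.1) and is independent of $B$. Let $T$ be the first time at which $\|B_s\|=1$, capped at $t$. Set $T=0$ if $\|Y_0\|>R+2$.

Let $\mathcal M$ be the martingale part of $\hat S_s(Y_s)$. Its bracket is $d\langle\mathcal M\rangle=2\Lambda(\hat S_s,\hat S_s)\,ds$, so Itô's formula gives

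$$e^{-\mathcal M_T-\frac12\langle\mathcal M\rangle_T}=\exp\Big(S(Y_0)-\hat S_T(Y_T)+\int_0^T\mathcal E_s(Y_s)\,ds\Big).\tag{3.9}$$

The bracket is bounded up to time $T$. Weighting by (3.9) therefore defines a probability measure $\mathbf Q$, under which $Y_0$ still has the law (1.1). By Girsanov's theorem,

$$B'_s=B_s+\int_0^{s\wedge T}N^{-1}\bar\partial\hat S_u(Y_u)\,du$$

is a Brownian motion under $\mathbf Q$. By (3.8), $\|B'_s-B_s\|\le\frac12$. Doob's inequality and (3.7) give

$$\mathbf Q\Big(\sup_{s\le t}\|B'_s\|\ge\tfrac12\Big)\le(2\sqrt t\,)^N\,\mathbb E\|G\|^N\le2^{-N}.\tag{3.10}$$

Consider the event

$$\mathcal A=\Big\{\|Y_t\|\le R+1,\ \ \sup_{s\le t}\|B_s\|<1\Big\}.$$

We have just shown that $\mathbf Q(\mathcal A^c)\le\mathbb P(\|\phi\|>R)+2^{-N}$.

On $\mathcal A$ we have $\|Y_0\|\le R+2$ and $T=t$. The factor $e^{S(Y_0)}$ in (3.9) cancels the weight of $Y_0$. Also, for fixed $B$, the change of variable from $Y_0$ to $Y_t$ is a translation. Thus on $\mathcal A$,

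$$d\mathbf Q=\frac1Z\,e^{O(N^22^{-N})}\;e^{-\hat S_t(Y_t)}\,dY_t\;\mathbf W(dB),\tag{3.11}$$

where $\mathbf W$ is Wiener measure.

Let $h$ have density proportional to $e^{-\hat S_t(h)}$ on the ball $\|h\|\le R+1$. Let $\mathbf P$ be the law of $(Y_t,B)$ under which $Y_t=h$ and $B$ is an independent Brownian motion. As in (3.10), $\mathbf P(\mathcal A^c)\le2^{-N}$. By (3.11), the conditional laws $\mathbf Q(\cdot\,|\mathcal A)$ and $\mathbf P(\cdot\,|\mathcal A)$ have density ratio $e^{O(N^22^{-N})}$.

So $d_{\rm TV}(\mathbf Q,\mathbf P)$ is at most the right side of (2.5). Under $\mathbf Q$ the matrix $Y_0$ has the law of $\phi$. Under $\mathbf P$ it equals $h-B_t$, which has the law of $h+\sqrt t\,G$. ∎

### 3.3 Reduction of Theorem 2

By Theorem 1 we may replace $\phi$ by $h+\sqrt t\,G$. Every subsequence has a further subsequence along which the normalized traces of all words in $h,h^\dagger$ converge jointly in law. By Skorokhod's theorem we may take this convergence to be almost sure, and then condition on the matrices $h$. The joint limits claimed in Theorem 2 depend only on the law of $F$, so the choice of subsequence does not matter. The claims are also covariant under dilation, so we may set $t=1$.

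It therefore suffices to treat

$$\phi=h+G,\tag{3.12}$$

where $h$ is deterministic, bounded in norm, and converges in $*$-moments to an operator $a$ in a von Neumann algebra with faithful normal tracial state $\tau$. We have no other information about $h$, so the next three sections assume nothing else.

## 4. The Density of Eigenvalues and Its Boundary

The limiting density for (3.12) was computed in [3] for diagonal $h$. Rigorous treatments, including non-normal $a$ and the bound $1/\pi$, are in [19]. We give a short derivation of what we need.

For an operator or matrix $b$ and $v>0$, write

$$H=(b^\dagger b+v^2)^{-1},\qquad\tilde H=(bb^\dagger+v^2)^{-1}.\tag{4.1}$$

In this section $b=a-z$. We use the standard solution of the hermitian problem [20]: almost surely $\frac12\partial_\eta F_N\to v-\eta$, where $v=v(\eta,z)$ is the unique positive root of

$$\tau(H)=1-\eta/v.\tag{4.2}$$

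Integrating from $\eta=\infty$ gives

$$F(\eta;z)=\tau\log(b^\dagger b+v^2)-(v-\eta)^2.\tag{4.3}$$

Put $y=b^\dagger b$ and $\psi(z)=\tau(y^{-1})\in(0,\infty]$. As $\eta\downarrow0$, the root $v$ decreases to a limit $v(z)$. This limit is positive exactly when $\psi(z)>1$, and it then solves $\tau(H)=1$. Hence

$$\omega(z)=v(z)/\pi,\qquad\Omega=\{\psi>1\}.\tag{4.4}$$

This set is bounded, and it is open because $\psi$ is lower semicontinuous.

By (4.2), the right side of (4.3) is stationary in $v$. Implicit differentiation then gives

$$\partial_z\partial_{\bar z}F(\eta;z)=v^2\tau(H\tilde H)+\frac{|\tau(bH^2)|^2}{\tau(H^2)+\eta/(2v^3)}.\tag{4.5}$$

By Cauchy–Schwarz this is at most $v^2\tau(H^2)+\tau(yH^2)=\tau(H)\le1$. For $z\in\Omega$ it tends, as $\eta\downarrow0$, to

$$\sigma=\alpha+\frac{|\beta|^2}\gamma,\qquad\alpha=v^2\tau(H\tilde H),\quad\beta=\tau(bH^2),\quad\gamma=\tau(H^2),\tag{4.6}$$

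evaluated at $v=v(z)$. The function $\sigma$ is strictly positive on $\Omega$, and real analytic there by the implicit function theorem.

We next show that (4.5) tends to zero for almost every $z\notin\Omega$. Here $v\to0$ and $\tau(y^{-1})\le1$. The first term is at most $\tau(v^2H^2)$, which tends to zero by dominated convergence. For the second term we use $|\tau(bH^2)|\le\tau(H^{3/2})$ and distinguish three cases.

*Case 1: $\psi(z)<1$.* Then $\eta/v\to1-\psi(z)>0$. The term is $O\big(\tau(vH^{3/2})^2\big)$, which tends to zero by dominated convergence.

*Case 2: $\tau(y^{-2})=\infty$.* Then $\tau(H^2)\to\infty$, and for every $\delta>0$,

$$\tau(H^{3/2})\le\delta^{-3/2}+\tau(H^2)^{1/2}\,\tau(y^{-1}1_{y<\delta})^{1/2}.$$

Let $\eta\to0$ and then $\delta\to0$.

*Case 3: $z\in E_m=\{\psi=1,\ \tau(y^{-2})\le m\}$ for some integer $m$.* Put $g_z=(a-z)^{-1}\in L^4(\tau)$. The numerator tends to $|\tau(g_z^\dagger g_z^2)|^2$, and the denominator is bounded below. For $z,z'\in E_m$, the identity $g_{z'}-g_z=(z'-z)g_zg_{z'}$ gives $\|g_{z'}-g_z\|_2\le\sqrt m\,|z'-z|$. Therefore

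$$0=\|g_{z'}\|_2^2-\|g_z\|_2^2=2\operatorname{Re}\big[(z'-z)\,\tau(g_z^\dagger g_z^2)\big]+O(|z'-z|^2).$$

This forces $\tau(g_z^\dagger g_z^2)=0$ at every Lebesgue density point of $E_m$.

The subharmonic functions $F(\eta;\cdot)$ decrease to $F(0+;\cdot)$, which is $\log|z|^2+o(1)$ at infinity. Bounded convergence in (4.5) now gives

$$\rho=\frac\sigma\pi\,1_\Omega,\qquad\int_\Omega\rho\,d^2z=1.\tag{4.7}$$

This proves (a).

Śniady's theorem [5, Theorem 6] states that the empirical eigenvalue distribution of (3.12) converges almost surely to the Brown measure of the limit of $h+G$ in $*$-moments. By definition that measure is $\pi^{-1}\partial_z\partial_{\bar z}F(0+;z)$. This proves (b).

## 5. Correlations on the Scale of the Level Spacing

We follow the scheme of Maltsev and Osman [9]; see also [10]. It becomes short when the Gaussian variance is of order one.

Fix $z_0\in\Omega$ and translate so that $z_0=0$. The numbers $\alpha,\beta,\gamma,\sigma$ are those of (4.6) at this point. From now on $v$ denotes the root of the finite $N$ equation

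$$N^{-1}\operatorname{tr}(h^\dagger h+v^2)^{-1}=1.\tag{5.1}$$

It exists for large $N$ and tends to $v(z_0)>0$. Put $D(b)=\det(b^\dagger b+v^2)$.

Call an $n\times n$ matrix $b$ a *neighbor* of $h$ if $N-n\ge0$ is bounded, $\|b\|\le\|h\|$, and $b\oplus0$ differs from a unitary conjugate of $h$ by a matrix of bounded rank. For a neighbor, $N^{-1}\operatorname{tr}$ of any fixed word in $b,b^\dagger,H,\tilde H$ differs from its value at $h$ by $O(1/N)$.

We fix $k$ and put $z_j=\zeta_j/\sqrt N$ for $j\le k$. All errors below are uniform over neighbors and over bounded $\zeta_j$. The entries of $G$ have variance $1/N$ whatever its size.

### 5.1 Removing the eigenvalues one at a time

Let $\phi=b+G$ have size $n$, and let $dr$ be the uniform probability measure on the unit sphere of $\mathbb C^n$. The partial Schur decomposition [21] gives, for every $\Psi\ge0$ that does not depend on the phase of $r$,

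$$\mathbb E\sum_i\Psi(\lambda_i,r_i,\phi)=c_n\int d^2z\int dr\;e^{-N\|(b-z)r\|^2}\;\mathbb E\Big[|\det(\phi'-z)|^2\,\Psi(z,r,\phi)\Big],\tag{5.2}$$

with $c_n=N^n/(\pi(n-1)!)$. On the right, $\phi r=zr$, the restriction of $\phi$ to $r^\perp$ is that of $b+G$, and $\phi'$ is the compression of $\phi$ to $r^\perp$.

Applying (5.2) $k$ times gives the $k$-point function of (3.12):

$$R_k(z_1,\dots,z_k)=|\Delta(z)|^2\int\prod_{j=1}^k\Big[c_{N-j+1}\,e^{-N\|(h_{j-1}-z_j)r_j\|^2}dr_j\Big]\;\mathbb E\prod_{j=1}^k|\det(h_k+G-z_j)|^2.\tag{5.3}$$

Here $\Delta$ is the Vandermonde product, $h_0=h$, and $h_j$ is the compression of $h_{j-1}$ to $r_j^\perp$. Each $h_j$ is a neighbor of $h$.

We also need the effect of a compression on $D$. We have

$$D(b)=\det\begin{pmatrix}v&b\\-b^\dagger&v\end{pmatrix},\qquad\begin{pmatrix}v&b\\-b^\dagger&v\end{pmatrix}^{-1}=\begin{pmatrix}v\tilde H&-bH\\ Hb^\dagger&vH\end{pmatrix}.$$

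For unit vectors $l,r$, let $b_{l,r}:r^\perp\to l^\perp$ be the compression of $b$. Jacobi's formula for complementary minors gives

$$\frac{D(b_{l,r})}{D(b)}=v^2(l^\dagger\tilde Hl)(r^\dagger Hr)+|l^\dagger bHr|^2.\tag{5.4}$$

### 5.2 The integral over an eigenvector

**Lemma 3.** *Let $K$ be hermitian of size $n=N-O(1)$, with spectrum in a fixed compact subset of $(0,\infty)$. Put $m_K=N^{-1}\operatorname{tr}K^{-1}$ and $\gamma_K=N^{-1}\operatorname{tr}K^{-2}$. Then, uniformly in $K$,*

$$c_n\int e^{-Nr^\dagger Kr}\,dr=\frac1{\pi\det K}\sqrt{\frac N{2\pi\gamma_K}}\;\Big[e^{-N(m_K-1)^2/(2\gamma_K)}+o(1)\Big].\tag{5.5}$$

*Suppose also that $m_K=1+O(N^{-1/2})$, and give $r$ the law proportional to $e^{-Nr^\dagger Kr}dr$. Then $r^\dagger Ar-N^{-1}\operatorname{tr}(AK^{-1})\to0$ in probability, uniformly over $A$ of bounded norm.*

*Proof.* Let $x$ be a complex Gaussian vector with covariance $(NK)^{-1}$, and let $p$ be the density of $\|x\|^2$. In polar coordinates, the left side of (5.5) is $p(1)/(\pi\det K)$.

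The variable $\|x\|^2$ is a sum of $n$ independent exponentials with means of order $1/N$. It has mean $m_K$ and variance $\gamma_K/N$. After standardization, its characteristic function tends to $e^{-u^2/2}$ and is bounded by $(1+cu^2/N)^{-n/2}$. Fourier inversion gives (5.5).

For the second statement we may take $A$ hermitian. Apply (5.5) to $K$ and to $K\mp A/\sqrt N$, and divide. This gives

$$\mathbb E\,e^{\pm\sqrt N\,r^\dagger Ar}\le\frac{C\det K}{\det(K\mp A/\sqrt N)}\le C'e^{\pm N^{-1/2}\operatorname{tr}(AK^{-1})}.$$

Markov's inequality finishes the proof. ∎

### 5.3 The average of the determinants

**Lemma 4.** *Let $b$ be a neighbor of $h$, let $\zeta=\operatorname{diag}(\zeta_j)$, and let $dW$ be Haar probability measure on $U(k)$. Then*

$$\mathbb E\prod_{j=1}^k|\det(b+G-z_j)|^2=N^{k^2/2}\,e^{-Nkv^2}\prod_{j=1}^kD(b-z_j)\;\big[J_k(\zeta)+o(1)\big],\tag{5.6}$$

*where*

$$J_k(\zeta)=\frac{(2\pi)^{k/2}\gamma^{-k^2/2}}{\prod_{j<k}j!}\;e^{\sum_j\left(\operatorname{Re}(\bar\beta^2\zeta_j^2)/\gamma-\alpha|\zeta_j|^2\right)}\int e^{\sigma\operatorname{tr}(W^\dagger\zeta W\bar\zeta)}\,dW.$$

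*Proof.* We use the duality formula for characteristic polynomials [22, 10], which comes from writing the determinants as Grassmann integrals and decoupling the quartic term. It says that the left side of (5.6) equals

$$\Big(\frac N\pi\Big)^{k^2}\int_{\mathbb C^{k\times k}}I(Q)\,dQ,\qquad I(Q)=e^{-N\operatorname{tr}Q^\dagger Q}\det(\mathbf M+\mathbf Z),$$

$$\mathbf M=\begin{pmatrix}Q&b\\-b^\dagger&Q^\dagger\end{pmatrix},\qquad\mathbf Z=\frac1{\sqrt N}\begin{pmatrix}0&-\zeta\\\bar\zeta&0\end{pmatrix}.$$

The blocks act on $\mathbb C^k\otimes\mathbb C^n$, with $Q,\zeta$ acting on the first factor and $b$ on the second. Note that $I(v\mathbf 1)=e^{-Nkv^2}\prod_jD(b-z_j)$.

Put $f(u)=-u+N^{-1}\operatorname{tr}\log(u+b^\dagger b)$. This function is concave, and $f''\le-c$ on $(0,2v^2]$. By (5.1), $f'(v^2)=O(1/N)$, and $f''(v^2)\to-\gamma$. Also $I(v\mathbf1)=e^{Nkf(v^2)+O(\sqrt N)}$.

Let $u_j$ and $y_i$ be the eigenvalues of $Q^\dagger Q$ and $b^\dagger b$. The singular values of $\mathbf M$ are $\sqrt{u_j+y_i}$, each taken twice. Put $\epsilon=\|\mathbf Z\|=O(N^{-1/2})$. Since $(s+\epsilon)^2\le(1+\epsilon)(s^2+\epsilon)$, we get

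$$|I(Q)|\le\exp\Big(C\sqrt N+N\sum_jf(u_j+\epsilon)\Big).$$

The region $\|Q^\dagger Q-v^2\|>v^2/2$ therefore contributes at most $e^{-cN}I(v\mathbf1)$.

In the remaining region write

$$Q=W\big(v^2+X/\sqrt N\big)^{1/2},\qquad dQ=\frac{\pi^{k(k+1)/2}}{\prod_{j<k}j!}\,N^{-k^2/2}\,dX\,dW.$$

Here $X$ is hermitian and $dX=\prod_idX_{ii}\prod_{i<j}d^2X_{ij}$. In this region the inverse

$$\mathbf M^{-1}=\begin{pmatrix}Q^\dagger(QQ^\dagger+bb^\dagger)^{-1}&-b\,(Q^\dagger Q+b^\dagger b)^{-1}\\ b^\dagger(QQ^\dagger+bb^\dagger)^{-1}&Q\,(Q^\dagger Q+b^\dagger b)^{-1}\end{pmatrix}$$

is bounded, so

$$I(Q)=\exp\Big(N\sum_jf(u_j)+\operatorname{tr}\mathbf M^{-1}\mathbf Z-\tfrac12\operatorname{tr}(\mathbf M^{-1}\mathbf Z)^2+O(N^{-1/2})\Big).$$

At $X=0$ the term linear in $\mathbf Z$ does not depend on $W$, and in general it differs from that value by $O(\|X\|)$. The quadratic term is $O(1)$. Hence $|I(Q)/I(v\mathbf1)|\le Ce^{-c\|X\|^2}$. For fixed $X$ and $W$, Taylor expansion gives

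$$\frac{I(Q)}{I(v\mathbf 1)}\to\exp\Big(-\frac\gamma2\operatorname{tr}X^2+\operatorname{tr}X\big(\beta\bar\zeta+\bar\beta\,W^\dagger\zeta W\big)+\alpha\operatorname{tr}(W^\dagger\zeta W\bar\zeta)-\alpha\sum_j|\zeta_j|^2\Big).$$

Now apply dominated convergence and the Gaussian integral

$$\int e^{-\frac\gamma2\operatorname{tr}X^2+\operatorname{tr}XY}dX=(2\pi)^{k/2}\pi^{k(k-1)/2}\gamma^{-k^2/2}\,e^{\operatorname{tr}Y^2/(2\gamma)}.$$

The cross term in $\operatorname{tr}Y^2$ changes the coefficient of $\operatorname{tr}(W^\dagger\zeta W\bar\zeta)$ from $\alpha$ to $\alpha+|\beta|^2/\gamma=\sigma$. This gives (5.6). ∎

### 5.4 Proof of Theorem 2(c)

Apply Lemma 3 to $K=(h_{j-1}-z_j)^\dagger(h_{j-1}-z_j)+v^2$. By (5.1),

$$m_K=1+\frac{2\operatorname{Re}(\bar\beta\zeta_j)}{\sqrt N}+O(1/N),\qquad\gamma_K\to\gamma.$$

So the $j$th bracket in (5.3) is a probability measure for $r_j$, multiplied by

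$$\frac{e^{Nv^2}}{\pi D(h_{j-1}-z_j)}\sqrt{\frac N{2\pi\gamma}}\;e^{-\left(|\beta\zeta_j|^2+\operatorname{Re}(\bar\beta^2\zeta_j^2)\right)/\gamma}\,(1+o(1)).$$

Next apply Lemma 4 to $b=h_k$, together with the Harish-Chandra–Itzykson–Zuber formula

$$|\Delta(\zeta)|^2\int e^{\sigma\operatorname{tr}(W^\dagger\zeta W\bar\zeta)}dW=\sigma^{-k(k-1)/2}\Big(\prod_{j<k}j!\Big)\det\big[e^{\sigma\zeta_i\bar\zeta_j}\big].$$

Since $|\Delta(z)|^2=N^{-k(k-1)/2}|\Delta(\zeta)|^2$, we obtain

$$\frac{R_k}{N^k}=\frac{e^{-\sigma\sum_j|\zeta_j|^2}\det[e^{\sigma\zeta_i\bar\zeta_j}]+o(1)}{\pi^k\,\gamma^{k(k+1)/2}\,\sigma^{k(k-1)/2}}\;\;\mathbb E\prod_{j=1}^k\frac{D(h_k-z_j)}{D(h_{j-1}-z_j)}.\tag{5.7}$$

The expectation is over $r_1,\dots,r_k$, drawn successively from the probability measures above.

The product telescopes into $k(k+1)/2$ ratios of the form (5.4) with $l=r$. Each ratio is bounded. By Lemma 3, each converges in probability to $\alpha\gamma+|\beta|^2=\gamma\sigma$. Hence $R_k/N^k$ converges locally uniformly to (2.4), with $\rho_0=\sigma/\pi=\rho(z_0)$.

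The counting variables of the Ginibre process have exponential moments, so the method of moments gives convergence of the point process. ∎

## 6. Sensitivity of the Energy Levels

A perturbation $\delta\phi$ moves a simple eigenvalue by $l^\dagger\,\delta\phi\,r/l^\dagger r$ to first order. Thus $O$ measures the sensitivity of the level. We find its law by treating both eigenvectors as integration variables.

Keep the notation of Section 5, and apply (5.2) with $b=h$ at the point $z_0=0$ of $\Omega$. The restriction of $\phi$ to $r^\perp$ is an $N\times(N-1)$ matrix, and its range is $l^\perp$. Regard it as a square matrix $A:r^\perp\to l^\perp$.

By the Blaschke–Petkantschin formula, Lebesgue measure on $N\times(N-1)$ matrices is a constant multiple of $|\det A|^2\,dA\,dl$. Also $|\det\phi'|=|l^\dagger r|\,|\det A|$. So, given an eigenvalue at $0$, the law of $(r,l)$ is proportional to

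$$|l^\dagger r|^2\;e^{-N\|hr\|^2}\;e^{-N\|(1-rr^\dagger)h^\dagger l\|^2}\;\mathbb E|\det(h_{l,r}+G)|^4\;dr\,dl.\tag{6.1}$$

We compare this with a reference law $\mathbf R$. Draw $r$ as in Lemma 3 with $K=h^\dagger h+v^2$. Then draw $l$ in the same way, using

$$K_r=h(1-rr^\dagger)h^\dagger+v^2.$$

With $H,\tilde H$ taken at $b=h$, the rank one formulas give

$$\det K_r=v^2(r^\dagger Hr)\,D(h),\qquad r^\dagger K_r^{-1}r=r^\dagger\tilde Hr+\frac{|r^\dagger hHr|^2}{v^2\,r^\dagger Hr}.\tag{6.2}$$

Identify $l^\perp$ with $r^\perp$ by a unitary that fixes their intersection. Then $h_{l,r}$ is a neighbor of $h$. Evaluate the fourth moment in (6.1) by Lemma 4 with $k=2$ and $\zeta=0$, followed by (5.4). Evaluate the normalization of the law of $l$ by (5.5) and (6.2). We find that (6.1) has density proportional to $Xw$ with respect to $\mathbf R$, where

$$X=N|l^\dagger r|^2,\qquad w=(1+o(1))\,\frac{\big[v^2(l^\dagger\tilde Hl)(r^\dagger Hr)+|l^\dagger hHr|^2\big]^2}{r^\dagger Hr}.$$

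The weight $w$ is bounded. By Lemma 3, under $\mathbf R$ both $l^\dagger\tilde Hl$ and $r^\dagger Hr$ tend to $\gamma$ in probability. The quantity $|l^\dagger hHr|^2$ is a rank one quadratic form in $l$, so it tends to zero. Thus $w$ converges in probability to a positive constant.

For fixed $p\ge-v(z_0)^2/2$, apply (5.5) to $K_r$ and to $K_r+p\,rr^\dagger$. Both have $m_K=1+O(1/N)$, so uniformly in $r$,

$$\mathbb E_{\mathbf R}\big[e^{-pX}\,\big|\,r\big]=\frac{1+o(1)}{1+p\,r^\dagger K_r^{-1}r}.$$

By (6.2) and Lemma 3, $r^\dagger K_r^{-1}r\to\sigma/v(z_0)^2$ in probability. Under $\mathbf R$, the variable $X$ therefore converges to an exponential with this mean. Taking $p<0$ shows that it is uniformly integrable.

Weighting by $Xw$ turns this exponential into $\sigma\Gamma/v(z_0)^2$. Since $O/N=1/X$, equations (4.4) and (4.7) show that, given an eigenvalue at $z_0$,

$$\frac ON\longrightarrow\frac{v(z_0)^2}{\sigma\,\Gamma}=\frac{\pi\,\omega(z_0)^2}{\rho(z_0)\,\Gamma}.\tag{6.3}$$

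Finally, a uniformly chosen eigenvalue has density $R_1/N$. By Section 5 this converges to $\rho$ at every point of $\Omega$. By (4.7) and Scheffé's lemma it converges in $L^1(\mathbb C)$. Integrating (6.3) over $z_0$ proves (d), and completes the proof of Theorem 2. ∎

Since $\mathbb E\,\Gamma^{-1}=1$, the mean of the limit in (6.3), multiplied by $\rho$, is $\pi\omega^2$. This is the eigenvector correlator predicted in [12].

## Appendix: A class of confined ensembles

Norm bounds for multi-matrix models were obtained by other means in [23]. Here is a short proof for one class.

**Proposition 5.** *Let $V=c\,(\phi^\dagger\phi)^p+\sum_wc_w\,w$ be as in Section 2, with $p\ge2$. Suppose that each word $w$ contains at most $2p$ letters $\phi,\phi^\dagger$. Suppose also that the words with exactly $2p$ such letters satisfy $\sum|c_w|\le c-\delta$, for a fixed $\delta>0$. Then $Z<\infty$, and there is an $R$ such that $\mathbb P(\|\phi\|>R)\le2^{-N}$ for all $N$.*

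*Proof.* By Hölder's inequality, $\operatorname{tr}V\ge\frac\delta2\operatorname{tr}(\phi^\dagger\phi)^p-CN$, so $Z<\infty$.

Put $\xi=\bar\partial\operatorname{tr}V$ and consider the Langevin equation

$$d\phi_s=-\xi(\phi_s)\,ds+\sqrt2\,dB_s.$$

It preserves (1.1) provided it does not explode. Put $Y_s=\phi_s-\sqrt2B_s$ and $b=1+\sup_{s\le1}\|B_s\|$. The right derivative of $\|Y_s\|$ is the maximum of $-\operatorname{Re}\,u^\dagger\xi(\phi_s)x$ over unit vectors $u,x$ with $Y_sx=\|Y_s\|u$.

The quantity $2\operatorname{Re}\,u^\dagger\xi x$ is the derivative of $\operatorname{tr}V$ in the direction $ux^\dagger$. At $Y$, this derivative equals $2p\|Y\|^{2p-1}$ for the word $(\phi^\dagger\phi)^p$. For any other word of degree $2p$ it is at most this in absolute value. The lower degree words, and the replacement of $Y$ by $\phi$, contribute $O\big(b(b+\|Y\|)^{2p-2}\big)$. Hence

$$\frac{d}{ds}\|Y_s\|\le-\frac{p\delta}2\|Y_s\|^{2p-1}\qquad\text{whenever }\|Y_s\|\ge Cb.\tag{A.1}$$

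This rules out explosion. Since $2p-1>1$, it also gives $\|\phi_1\|\le C'b$, whatever the value of $\phi_0$. Start the process from (1.1) and bound $b$ by Doob's inequality, as in (3.10). ∎

The terms of lower degree are unrestricted. Moreover $\operatorname{tr}[\phi,\phi^\dagger]^2=2\operatorname{tr}(\phi^\dagger\phi)^2-2\operatorname{tr}\phi^{\dagger2}\phi^2$, so the example in the Introduction is covered for every $g\ge0$.
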